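# Combining Partial Envelopes in Multivariate Linear Regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A multivariate linear regression has a partial envelope for every set of predictors. We ask how the corresponding fits should be put together. The results are asymptotic, for normal errors, a nonsingular design, fixed numbers of responses and predictors, and known envelope dimensions. Estimating each column of the coefficient matrix from its own partial envelope never harms that column, but it can make predictions worse than those of least squares. We find the exact worst-case variance ratio for every design. It is $p^2/\{4(p-1)\}$ for $p\ge2$ orthogonal predictors, and in general it is determined by a max-cut problem.

We then give an explicit combination of the fits that is at least as efficient as each of them. Although the joint model can be singular, this estimator is locally asymptotically minimax if the sets of predictors are pairwise nested or disjoint, or if the error covariance matrix has distinct eigenvalues. We also obtain necessary and sufficient conditions for a partial envelope to dominate the full envelope, for the reverse, and for the combination of the single-predictor fits to withstand collinearity.

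*Some key words:* Collinearity; Control variate; Envelope model; Local asymptotic minimaxity; Reducing subspace.

## 1. INTRODUCTION

Envelopes (Cook et al., 2010) reduce estimative variation in the model
$$Y=\mu+\beta X+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),\tag{1}$$
where $Y\in\mathbb R^r$, $\Sigma>0$, and the predictors $X\in\mathbb R^p$ are fixed and centered. Su & Cook (2011) showed that more can be gained by enveloping only selected columns of $\beta$. In their analysis of pulp fibers they fitted four models to the same data: the full envelope, and a partial envelope for each of three predictors. Each fit was interpreted on its own, as is appropriate when one predictor is of interest. A prediction, or a contrast between treatments, needs several columns at once. What do the fits say when they are taken together?

The obvious course is to place the separately estimated columns side by side. We determine exactly how much this can lose relative to least squares. We then show how to combine the same fits efficiently, with no further Grassmann optimization. The analysis also settles the comparison of partial and full envelopes, which Su & Cook (2011, Proposition 2) made in two extreme cases and otherwise left open.

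Cook (2018, Ch. 3) gives an account of partial envelopes, including their use for prediction at one specified value of $X$, and Guo et al. (2023) extend them to tensor responses. Models with several envelopes have assigned them to different groups of subjects (Park et al., 2017), or one to the responses and one to the predictors (Cook & Zhang, 2015). We know of no earlier joint treatment of partial envelopes that share one error covariance matrix.

Section 2 represents all the fits on a common probability space. Columnwise estimation is studied in §3 and joint estimation in §4, and §5 gives an example. Throughout, $r$ and $p$ are fixed, the sample covariance matrix $\Delta_n$ of $X$ converges to $\Delta>0$, and every envelope is fitted at its true dimension.

## 2. PARTIAL ENVELOPES

Let $\lambda_1,\ldots,\lambda_q$ be the distinct eigenvalues of $\Sigma$, with eigenprojections $P_1,\ldots,P_q$. Write $\beta_k$ for the $k$th column of $\beta$, and $\beta_A$ for the columns in a nonempty set $A\subseteq\{1,\ldots,p\}$. The partial envelope $\mathcal E_A$ is the smallest reducing subspace of $\Sigma$ that contains $\operatorname{span}(\beta_A)$. By Cook et al. (2010),
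$$\mathcal E_A=\bigoplus_j\operatorname{span}(P_j\beta_A).\tag{2}$$
Let $u_A=\dim(\mathcal E_A)$. Taking all the predictors gives the full envelope $\mathcal E$.

Denote the true parameter by $\theta=(\beta,\Sigma)$. The partial envelope model $\mathcal M_A$ consists of all $(\beta',\Sigma')$ for which some $u_A$-dimensional reducing subspace of $\Sigma'$ contains $\operatorname{span}(\beta'_A)$. Its maximum likelihood estimator is $\hat\theta^A=(\hat\beta^A,\hat\Sigma^A)$, where $\hat\beta^A$ estimates the whole of $\beta$.

The standard estimator is $\tilde\theta=(\tilde\beta,S)$, consisting of the least squares coefficients and the residual covariance matrix. The limit $(Z,W)$ of $n^{1/2}(\tilde\theta-\theta)$ is standard normal with respect to the information norm
$$\|(b,w)\|^2=\operatorname{tr}(\Sigma^{-1}b\Delta b^T)+\operatorname{tr}\{(\Sigma^{-1}w)^2\}/2.\tag{3}$$

For a symmetric matrix $w$ define
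$$D(w)=\sum_jP_jwP_j,\qquad \Theta(w)=\sum_{i\ne j}\frac{P_iwP_j}{\lambda_j-\lambda_i},$$
so that $w=D(w)+\Theta(w)\Sigma-\Sigma\Theta(w)$. The skew-symmetric matrix $\Theta=\Theta(W)$ describes the rotation of the sample eigenspaces (Anderson, 1963). The matrices $Z$, $\Theta$ and $D(W)$ are independent.

Put $\tau_{ij}=\lambda_i\lambda_j/(\lambda_i-\lambda_j)^2$ for $i\ne j$, $\tau_{ii}=0$, and
$$G_i=\sum_{j\ne i}\lambda_j(\lambda_j-\lambda_i)^{-2}P_j .$$
In an eigenbasis, the entries of $\Theta$ above the diagonal are independent, with variances $\tau_{ij}$. Thus, for $v\in\operatorname{span}(P_i)$, $v'\in\operatorname{span}(P_j)$ and $g,g'\in\mathbb R^r$,
$$\operatorname{cov}(v^T\Theta g,\,v'^T\Theta g')=\lambda_i(v^Tv')\,g^TG_ig'-\tau_{ij}(v'^Tg)(v^Tg').\tag{4}$$

Call $(v,a)\in\mathbb R^r\times\mathbb R^p$ a *null pair* for $A$ if $a$ vanishes outside $A$ and, for some $j$,
$$v\in\operatorname{span}(P_j)\cap\mathcal E_A^\perp,\qquad P_j\beta a=0 .$$
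Its *control* is the variable $v^T(Z-\Theta\beta)a$. Let $\mathcal C_A$ be the collection of controls for $A$.

To interpret a control, suppose that $\lambda_j$ is simple and that $\hat v$ is the eigenvector of $S$ estimating $v$. Then $\hat v^T\tilde\beta a$ estimates zero, and the control is the limit of $n^{1/2}\hat v^T\tilde\beta a$. The next lemma says that enveloping amounts to regressing the least squares error on such estimators of zero. It is derived in Appendix 1.

**LEMMA 1.** *Jointly over all $A$, and jointly with the standard estimator, $n^{1/2}(\hat\beta^A-\beta)$ converges in distribution to $Z-E(Z\mid\mathcal C_A)$.*

For a single $A$, the limit for $\beta_A$ is that of Su & Cook (2011, Proposition 1). The point of the present form is that the same $\Theta$ appears in every fit.

## 3. COLUMNWISE ESTIMATION

Let $\check\beta$ be the matrix whose $k$th column is the $k$th column of $\hat\beta^{\{k\}}$. By Lemma 1, no column of $\check\beta$ has larger asymptotic variance than the corresponding column of $\tilde\beta$.

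To study the estimated change $\check\beta x$ in the mean response, let $d_k=\{(\Delta^{-1})_{kk}\}^{1/2}$ and define, for $p\ge2$,
$$\gamma=\max_{s\in\{-1,1\}^p}\sum_{k,l}s_ks_l\,d_kd_l\,\Delta_{kl},\qquad \kappa=\frac{\gamma^2}{4(\gamma-1)}.\tag{5}$$
The maximization is a max-cut problem with signed weights, and it involves the design alone. We write $\operatorname{avar}$ for the covariance matrix of a limiting distribution. Proofs of all the propositions are in Appendix 2.

**PROPOSITION 1.** *Let $p\ge2$. For every $r$, $\beta$, $\Sigma$ and $x\in\mathbb R^p$,*
$$\operatorname{avar}(n^{1/2}\check\beta x)\le\kappa\,\operatorname{avar}(n^{1/2}\tilde\beta x).$$
*The constant is attained for every $\Delta$: there are a model with $r=2$ and all $u_{\{k\}}=1$, and nonzero vectors $x$ and $y$, such that*
$$\operatorname{avar}(n^{1/2}y^T\check\beta x)=\kappa\,\operatorname{avar}(n^{1/2}y^T\tilde\beta x).$$

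The constant is explicit in several common cases.

- For orthogonal predictors, $\gamma=p$ and $\kappa=p^2/\{4(p-1)\}$.
- For two predictors with correlation $\rho$, $\gamma=2/(1-|\rho|)$ and $\kappa=1/(1-\rho^2)$.
- If all the correlations $\rho_{kl}$ are nonnegative, then $\gamma=\sum_{k,l}\rho_{kl}(f_kf_l)^{1/2}$, where $f_k=\Delta_{kk}d_k^2$ is the $k$th variance inflation factor.

Averaging over $s$ in (5) gives $\gamma\ge\sum_kf_k\ge p$. Also, $\kappa=1$ only if $\gamma=2$. Among designs with more than one predictor, columnwise estimation is therefore always safe only for two orthogonal predictors.

The loss has two sources. When predictors are correlated, their least squares errors partly cancel in a prediction, and enveloping the columns separately can undo the cancellation. In addition, every fit exchanges some of its own least squares error for the error $\Theta$. Because $\Theta$ is shared, its contributions can add coherently, even in an orthogonal design.

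## 4. JOINT PARTIAL ENVELOPES

### 4·1. *Definition*

Let $\mathcal A$ be a family of sets of predictors. The joint partial envelope model is
$$\mathcal M=\bigcap_{A\in\mathcal A}\mathcal M_A .$$
It assumes only what has already been assumed in making the separate fits. In particular, it does not prescribe how the envelopes lie relative to one another. We call $\mathcal A$ *hierarchical* if any two of its members are nested or disjoint. The four sets used for the pulp fibers form such a family.

The model $\mathcal M$ need not be a manifold. Suppose that $r=2$, that $\mathcal A$ consists of the single predictors, and that each $u_{\{k\}}=1$. Then every nonzero column of $\beta$ is an eigenvector of $\Sigma$. The part of $\mathcal M$ with distinct eigenvalues has dimension $p+3$. Its closure meets the part with $\Sigma\propto I_2$, on which $\beta$ is unrestricted and which has dimension $2p+1$. For $p\ge3$ the second part is the larger. Repeated eigenvalues therefore cannot be dismissed as exceptional, and the usual appeal to the smooth-model theory of Shapiro (1986) is not available for $\mathcal M$.

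### 4·2. *Estimator*

Each separate model $\mathcal M_A$ is smooth near $\theta$. Let $\hat\Pi_A$ be the projection onto its tangent space at $\hat\theta^A$, orthogonal with respect to (3) with $(S,\Delta_n)$ in place of $(\Sigma,\Delta)$. In coordinates, $\hat\Pi_A=H(H^TJH)^\dagger H^TJ$, where $H$ and $J$ estimate the gradient and information matrices in Appendix 2 of Su & Cook (2011). Put
$$\hat U=\sum_{A\in\mathcal A}(I-\hat\Pi_A).$$
Form $\hat U^-$ by inverting the eigenvalues of $\hat U$ that exceed $n^{-1/4}$ and replacing the others by zero. The joint estimator is
$$(\hat\beta,\hat\Sigma)=\tilde\theta+\hat U^-\sum_{A\in\mathcal A}(\hat\theta^A-\tilde\theta).\tag{6}$$
If a tangent space is undefined we use $\tilde\theta$; this event has probability tending to zero.

The sum in (6) collects the corrections proposed by the separate fits, and $\hat U^-$ removes the double counting among them. Thresholding is needed because restrictions that are redundant in the population need not be redundant in the sample. Lütkepohl & Burda (1997) used the same device for Wald tests.

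### 4·3. *Asymptotic distribution and efficiency*

Let the columns of $L$ be a basis for the span of the vectors $a\otimes v$, as $(v,a)$ ranges over the null pairs for members of $\mathcal A$. Let $V_0=\Delta^{-1}\otimes\Sigma$, and let $\Psi=\operatorname{var}\{\operatorname{vec}(\Theta\beta)\}$, which is given by (4). Define
$$V=V_0-V_0L\{L^T(V_0+\Psi)L\}^{-1}L^TV_0,\tag{7}$$
with $V=V_0$ if the span is zero.

Let $\ell\ge0$ be a bounded continuous loss whose sublevel sets are convex and symmetric about zero. The local risk at $\theta$ of a sequence of estimators $b_n$ is
$$\sup_{c>0}\ \liminf_{n\to\infty}\ \sup_{\theta'\in\mathcal M,\ \|\theta'-\theta\|\le cn^{-1/2}}E_{\theta'}\,\ell\{n^{1/2}\operatorname{vec}(b_n-\beta')\}.$$

**PROPOSITION 2.** (i) *For every family $\mathcal A$ and every $\Sigma$, $n^{1/2}\operatorname{vec}(\hat\beta-\beta)$ converges in distribution to $N(0,V)$, and $\hat\beta$ has local risk $E\,\ell\{N(0,V)\}$. The matrix $V$ is no greater than the asymptotic covariance matrix of $\tilde\beta$, or of $\hat\beta^A$ for any $A\in\mathcal A$. The same holds for $\check\beta$ if $\mathcal A$ contains all the single predictors.*

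(ii) *If $\mathcal A$ is hierarchical, or if $\Sigma$ has $r$ distinct eigenvalues, then no sequence of estimators has smaller local risk.*

Under either condition, maximizing the joint likelihood over the components of $\mathcal M$ cannot improve on the local risk of (6). Some condition is needed in (ii): Appendix 2 gives a counterexample with two overlapping sets and a repeated eigenvalue.

### 4·4. *Partial versus full envelopes*

Let $A$ be a proper subset of the predictors, with complement $B$, and take $\mathcal A=\{A,A\cup B\}$. Let $V_{\rm p}$ and $V_{\rm f}$ be the asymptotic covariance matrices of the partial and full envelope estimators of $\operatorname{vec}(\beta_A)$. With $\mathcal F=\mathcal E\cap\mathcal E_A^\perp$,
$$\mathbb R^r=\mathcal E_A\oplus\mathcal F\oplus\mathcal E^\perp.\tag{8}$$
Let the columns of $L_j$ be a basis for the null space of $P_j\beta$, and set
$$M_j=\Delta^{-1}+\beta^TG_j\beta,\qquad K_j=\Delta^{-1}L_j(L_j^TM_jL_j)^{-1}L_j^T,$$
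with $K_j=0$ if that null space is zero.

**PROPOSITION 3.** *For each of the partial, full and joint estimators of $\beta_A$, the components along the three subspaces in (8) are asymptotically independent. Their asymptotic covariance matrices are ordered as follows:*
$$\begin{aligned}
\text{on }\mathcal E_A:&\quad \text{joint}=\text{partial}=\text{full}=\text{standard};\\
\text{on }\mathcal F:&\quad \text{joint}=\text{partial}\le\text{full}=\text{standard};\\
\text{on }\mathcal E^\perp:&\quad \text{joint}=\text{full}\le\text{partial}\le\text{standard}.
\end{aligned}$$
*Moreover,*

(i) *$V_{\rm f}\le V_{\rm p}$ if and only if $P_j\beta_A$ has full column rank whenever $P_j\mathcal F\ne\{0\}$;*

(ii) *$V_{\rm p}\le V_{\rm f}$ if and only if the block $(K_j)_{AB}$ is zero whenever $P_j\mathcal E^\perp\ne\{0\}$. For any $j$ with $P_j\beta=0$, this block is zero if and only if*
$$\beta_A^TG_j\beta_B^*=0,\qquad\text{where }\ \beta_B^*=\beta_B+\beta_A\Delta_{AB}\Delta_{BB}^{-1}.\tag{9}$$

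The two cases treated by Su & Cook (2011) are $\mathcal E^\perp=\{0\}$ and $\mathcal F=\{0\}$. The matrix $\beta_B^*$ is the limiting coefficient in the regression of $Y$ on the nuisance predictors alone.

The conclusion is simplest when $\Sigma$ has distinct eigenvalues. The full envelope is then at least as good in every direction exactly when $\mathcal E_A=\mathcal E$. The partial envelope is at least as good in every direction exactly when (9) holds for each eigenvector outside $\mathcal E$. In all other cases each is strictly better in some direction, and the joint estimator improves on both.

### 4·5. *Collinearity*

A partial envelope does not improve the material part of its own coefficients, so that part remains exposed to collinearity. The envelopes of the other predictors can protect it. Let
$$\mathcal I_j=\{k:P_j\beta_k\ne0\}$$
be the set of predictors that act on the $j$th eigenspace.

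**PROPOSITION 4.** *Let $\mathcal A$ consist of the single predictors. Fix $\theta$ and let $\Delta$ tend to a singular matrix $\Delta_0$. Then $V$ remains bounded if and only if, for each nonempty $\mathcal I_j$, the principal submatrix of $\Delta_0$ indexed by $\mathcal I_j$ is nonsingular. In contrast, the asymptotic covariance matrix of $\hat\beta^A$ is unbounded for every set $A$ with $\beta_A\ne0$, and that of $\check\beta$ is unbounded if no column of $\beta$ is zero.*

Thus collinearity makes $V$ diverge only when it occurs among predictors that act on a common eigenspace. The proposition concerns asymptotic variances, with $n\to\infty$ taken first. It makes no claim about the accuracy of the normal approximation as the design degenerates.

## 5. EXAMPLE

Let $r=p=2$, $\beta=I_2$ and $\Sigma=\operatorname{diag}(1,10)$, and let the predictors have unit variances and correlation $\rho$. The full envelope is $\mathbb R^2$, so it gives the standard estimator. The two partial envelopes are the coordinate axes.

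The limiting error of the joint estimator has the form
$$\begin{pmatrix}s_1&-t\\ t&s_2\end{pmatrix}.$$
By (3), its information form is
$$(s_1-\rho t)^2+(s_2+\rho t)^2/10+\{81+11(1-\rho^2)\}t^2/10 .$$
Table 1 follows from this expression and Lemma 1.

Table 1. *Asymptotic variances when $\rho=0{\cdot}99$*

| Estimand | Standard or full envelope | Columnwise | Joint |
|---|---|---|---|
| $\beta_{11}$ | 50·25 | 50·25 | 1·121 |
| $\beta_{21}$ | 502·5 | 0·123 | 0·123 |
| $\beta_{11}+\beta_{12}$ | 1·005 | 50·13 | 1·000 |
| $\beta_{21}+\beta_{22}$ | 10·05 | 502·4 | 10·00 |

The second row shows the familiar benefit of a partial envelope. The last two rows concern prediction at $x=(1,1)^T$, a typical point for this design. There the columnwise estimator is about fifty times as variable as least squares, close to the bound $\kappa=50{\cdot}25$. The joint estimator keeps the benefit and avoids the loss. It also reduces the variance for the material coefficient $\beta_{11}$ by a factor of about 45, in line with Proposition 4.

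For the pulp fibers, Su & Cook (2011) inferred a full envelope of dimension two in $\mathbb R^4$, and a partial envelope of dimension one for fine fiber fraction. Suppose that these dimensions are correct and that the eigenvalues are distinct. By Proposition 3, the partial envelope is then strictly better than the full envelope along one eigenvector, tied along another, and no better along the remaining two. Combining the two fits by (6) gives the smaller asymptotic variance along all four.

## APPENDIX 1: MAXIMUM LIKELIHOOD ESTIMATORS

*Smoothness of $\mathcal M_A$.* Let $\Gamma$ and $\Gamma_0$ be orthonormal bases for $\mathcal E_A$ and its complement. Write $\beta_A=\Gamma\eta$ and $\Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T$. Parameterize nearby points of $\mathcal M_A$ by varying $\eta$, $\Omega$, $\Omega_0$ and the other columns of $\beta$, and by rotating $(\Gamma,\Gamma_0)$ through $\exp(\Gamma_0K\Gamma^T-\Gamma K^T\Gamma_0^T)$.

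A direction annihilated by the derivative of this map satisfies $K\eta=0$ and $K\Omega=\Omega_0K$. Hence $K\Omega^m\eta=0$ for all $m\ge0$. The columns of the matrices $\Omega^m\eta$ span $\mathbb R^{u_A}$, by minimality of the envelope. So $K=0$, and then the remaining increments vanish. The map is therefore an immersion.

Further, $\mathcal E_A$ is the only $u_A$-dimensional reducing subspace of $\Sigma$ containing $\operatorname{span}(\beta_A)$. If points of $\mathcal M_A$ converge to $\theta$, compactness of the Grassmann manifold forces their subspaces to converge to $\mathcal E_A$. Thus $\mathcal M_A$ is an embedded submanifold near $\theta$.

*The tangent space.* Let $P$ project onto $\mathcal E_A$ and let $Q=I-P$. Both commute with every $P_j$. By the parameterization, $(b,w)$ lies in the tangent space $T_A$ if and only if some $H=QHP$ satisfies
$$Qb_A=H\beta_A,\qquad QwP=H\Sigma-\Sigma H .$$
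The second equation holds exactly when $QD(w)P=0$ and $H=Q\Theta(w)P+H_0$, where $H_0=QH_0P$ commutes with $\Sigma$. The first equation then becomes
$$QP_j\{b-\Theta(w)\beta\}_A=H_0P_j\beta_A\qquad(j=1,\ldots,q).$$
A solution $H_0$ exists if and only if each left side vanishes on the null space of $P_j\beta_A$. Therefore
$$T_A=\big\{(b,w):\ QD(w)P=0,\ \ v^T\{b-\Theta(w)\beta\}a=0\text{ for all null pairs for }A\big\}.\tag{A1}$$

*Proof of Lemma 1.* The estimator $\hat\theta^A$ minimizes over $\mathcal M_A$ the discrepancy
$$F(\theta')=\log|\Sigma'S^{-1}|+\operatorname{tr}\big[\Sigma'^{-1}\{S+(\tilde\beta-\beta')\Delta_n(\tilde\beta-\beta')^T\}\big]-r .$$
Since $F(\hat\theta^A)\le F(\theta)=O_p(n^{-1})$, it is consistent. On shrinking neighborhoods of $\theta$ we have $F(\theta')=\{1+o_p(1)\}\|\theta'-\tilde\theta\|^2$. Hence $\hat\theta^A-\theta=O_p(n^{-1/2})$, and smoothness of $\mathcal M_A$ gives the standard expansion
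$$\hat\theta^A-\theta=\Pi_A(\tilde\theta-\theta)+o_p(n^{-1/2}),\tag{A2}$$
where $\Pi_A$ projects orthogonally onto $T_A$ in the norm (3).

The projection of a standard normal vector onto the common kernel of some linear functionals is its residual from regression on those functionals. In (A1) the functionals are the controls and certain functions of $D(W)$. The latter are independent of $(Z,\Theta)$. So the first component of $\Pi_A(Z,W)$ is $Z-E(Z\mid\mathcal C_A)$. $\square$

## APPENDIX 2: PROOFS

**LEMMA A1.** *Let $R$ be a nonsingular $p\times p$ correlation matrix, with $p\ge2$, and write $|c|_R^2=c^TRc$. Let $\gamma=\max_{s\in\{-1,1\}^p}s^TR^{-1}s$ and $\kappa=\gamma^2/\{4(\gamma-1)\}$. For $c\in\mathbb R^p$ and $\alpha\in[0,1]^p$,*
$$|\alpha\circ c|_R^2+\Big[\sum_k|c_k|\{\alpha_k(1-\alpha_k)\}^{1/2}\Big]^2\le\kappa|c|_R^2,\tag{A3}$$
*where $\circ$ is the elementwise product.*

*Proof.* We have $\gamma\ge\operatorname{tr}(R^{-1})\ge2$, and
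$$\kappa=\max_{0\le m\le1}\{m^2+\gamma m(1-m)\}\ge1,\qquad 4(1-1/\gamma)=\gamma/\kappa.\tag{A4}$$
Changing signs of coordinates leaves $\gamma$ unchanged, so we may assume that $c_k\ge0$ and $\sum_k c_k=1$.

By the Cauchy–Schwarz inequality, $(1^Tz)^2\le\gamma|z|_R^2$ for all $z$. Hence
$$|z|_*^2=|z|_R^2-(1^Tz)^2/\gamma$$
defines a seminorm. Each coordinate vector has squared seminorm $1-1/\gamma$, so the triangle inequality gives
$$|z|_*^2\le(1-1/\gamma)\Big(\sum_k|z_k|\Big)^2.\tag{A5}$$

Put $m=\sum_k\alpha_kc_k$ and $t=m(1-m)$. If $t=0$, the left side of (A3) is $0$ or $|c|_R^2$, and the result holds. Otherwise define the probability vectors
$$\pi=\frac{\alpha\circ c}{m},\qquad \pi'=\frac{c-\alpha\circ c}{1-m},$$
and let $h=\sum_k(\pi_k\pi'_k)^{1/2}$. The second term in (A3) equals $th^2$. Also $\alpha\circ c=mc+z$, where $z=t(\pi-\pi')$.

The classical bound of total variation by Hellinger affinity is
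$$\Big(\sum_k|\pi_k-\pi_k'|\Big)^2\le\sum_k(\sqrt{\pi_k}-\sqrt{\pi_k'})^2\sum_k(\sqrt{\pi_k}+\sqrt{\pi_k'})^2=4(1-h^2).$$
With (A4) and (A5), it yields $|z|_*^2\le\gamma t^2(1-h^2)/\kappa$. Therefore
$$|\alpha\circ c|_*^2\le(m|c|_*+|z|_*)^2\le(m^2+\gamma t)\Big(|c|_*^2+\frac{|z|_*^2}{\gamma t}\Big)\le\kappa|c|_*^2+t(1-h^2).$$
Since $|\alpha\circ c|_R^2=m^2/\gamma+|\alpha\circ c|_*^2$, the left side of (A3) is at most
$$(m^2+\gamma t)/\gamma+\kappa|c|_*^2\le\kappa(1/\gamma+|c|_*^2)=\kappa|c|_R^2.\qquad\square$$

*Proof of Proposition 1.* Fix $y$ with $y^T\Sigma y=1$. Let $z_k=y^TZ_k/d_k$ and $c_k=d_kx_k$, where $Z_k$ is the $k$th column of $Z$. The $z_k$ have unit variances and correlations $R_{kl}=(\Delta^{-1})_{kl}/(d_kd_l)$. Since $(R^{-1})_{kl}=d_kd_l\Delta_{kl}$, the constants in Lemma A1 are those in (5). The standard estimator of $y^T\beta x$ has asymptotic variance $|c|_R^2$.

By Lemma 1, the columnwise estimator has limiting error $\sum_kc_k\epsilon_k$, where $\epsilon_k=z_k-E(z_k\mid\mathcal C_{\{k\}})$. As $\epsilon_k$ is a regression residual,
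$$\alpha_k=\operatorname{var}(\epsilon_k)=\operatorname{cov}(\epsilon_k,z_k)\in[0,1].$$
Thus $\xi_k=\epsilon_k-\alpha_kz_k$ is uncorrelated with $z_k$ and has variance $\alpha_k(1-\alpha_k)$.

Now $\xi_k$ is linear in $Z_k$ and $\Theta$ alone, and $\operatorname{cov}(Z_k,Z_l)=(\Delta^{-1})_{kl}\Sigma$. It follows that, for every $l$,
$$\operatorname{cov}(\xi_k,z_l)=R_{kl}\operatorname{cov}(\xi_k,z_k)=0 .$$
Consequently
$$\operatorname{var}\Big(\sum_kc_k\epsilon_k\Big)=|\alpha\circ c|_R^2+\operatorname{var}\Big(\sum_kc_k\xi_k\Big).$$
By Minkowski's inequality this is at most the left side of (A3), which proves the bound.

For attainment, let $s$ maximize (5) and take $c=R^{-1}s$, so that $|c|_R^2=s^Tc=\gamma$. Let
$$\Sigma=\operatorname{diag}(2,1),\qquad \beta_k=(\eta s_kd_k,\,0)^T,\qquad y=(0,1)^T,$$
with $\eta>0$. The controls for $\{k\}$ are multiples of $z_k-\eta s_k\Theta_{21}$, and $\operatorname{var}(\Theta_{21})=2$. With $m=2\eta^2/(1+2\eta^2)$,
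$$\epsilon_k=mz_k+(1-m)\eta s_k\Theta_{21}.$$
The variance ratio is then $m^2+\gamma m(1-m)$. If $\gamma>2$, choose $\eta$ so that $m=\gamma/\{2(\gamma-1)\}<1$, and the ratio is $\kappa$. If $\gamma=2$, then $\kappa=1$, which is attained by $y=(1,0)^T$. $\square$

**LEMMA A2.** *Let $C$ and $\dot C$ be matrices of the same size with columns in a subspace $\mathcal U$. Let $\mathcal A$ be a hierarchical family of sets of columns. Suppose that $\dot C_A$ maps the null space of $C_A$ into $\operatorname{span}(C_A)$ for every $A\in\mathcal A$. Then there is a smooth curve $C(t)$ with columns in $\mathcal U$ such that $C(0)=C$, $C'(0)=\dot C$, and $\operatorname{rank}\{C_A(t)\}\le\operatorname{rank}(C_A)$ for every $A\in\mathcal A$.*

*Proof.* We use induction on the number of sets. Columns belonging to no set can be moved linearly. The maximal sets are disjoint, so they can be treated separately.

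Let $A$ be maximal and put $\mathcal U'=\operatorname{span}(C_A)$. By hypothesis there is a linear map $K:\mathcal U\to\mathcal U$ that sends each $C_Aa$ to the component of $\dot C_Aa$ orthogonal to $\mathcal U'$. The columns of $\dot C_A-KC_A$ then lie in $\mathcal U'$.

For a member $A'$ of $\mathcal A$ properly contained in $A$, the matrix $KC_{A'}$ vanishes on the null space of $C_{A'}$. So the pair $(C_A,\dot C_A-KC_A)$ satisfies the hypothesis for the family of such members. Induction gives a curve $\bar C(t)$ with columns in $\mathcal U'$, and $C_A(t)=(I+tK)\bar C(t)$ has the required properties. $\square$

*Proof of Proposition 2.* (i) Let $T=\bigcap_{A\in\mathcal A}T_A$, with orthogonal projection $\Pi$, and let $U=\sum_A(I-\Pi_A)$. The summands are nonnegative, so $U$ has kernel $T$ and $U^\dagger U=I-\Pi$.

Define $U_n$ in the same way as $\hat U$, with the estimated inner product but with the true spaces $T_A$. Its kernel is also $T$, and $U_n\to U$ in probability. Smoothness of the $\mathcal M_A$ and (A2) give $\hat U-U_n=O_p(n^{-1/2})$. Hence $\dim(T)$ eigenvalues of $\hat U$ are $O_p(n^{-1/2})$, and the others converge to the positive eigenvalues of $U$. It follows that $\hat U^-\to U^\dagger$ in probability.

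Substituting (A2) in (6) gives
$$(\hat\beta,\hat\Sigma)-\theta=\Pi(\tilde\theta-\theta)+o_p(n^{-1/2}).\tag{A6}$$
As in Lemma 1, the limiting error of $\hat\beta$ is the residual of $Z$ from its regression on $L^T\operatorname{vec}(Z-\Theta\beta)$. This has covariance matrix (7). Each competitor named in the proposition has limiting error equal to $Z$ minus a linear function of these same controls, so its covariance matrix is at least $V$.

Next suppose that $\theta_n\in\mathcal M$ and $n^{1/2}(\theta_n-\theta)\to h$. Then $h\in T_A$ for each $A\in\mathcal A$, so $\Pi h=h$. By contiguity, (A6) holds under $\theta_n$, and the error centered at $\theta_n$ again has limit $\Pi(Z,W)$. Passing to subsequences of nearly least favorable points gives the stated local risk.

(ii) Let $T^0=\{(b,w)\in T:D(w)=0\}$. Since $D(W)$ is independent of $(Z,\Theta)$, the projections of $(Z,W)$ onto $T$ and $T^0$ have the same first component.

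We show that every $(b,w)\in T^0$ is the derivative of a curve in $\mathcal M$. Put $\dot\beta=b-\Theta(w)\beta$. By (A1), for each $j$ and each $A\in\mathcal A$, the matrix $P_j\dot\beta_A$ maps the null space of $P_j\beta_A$ into $\operatorname{span}(P_j\beta_A)$. There is thus a curve $\beta(t)$ through $\beta$, with derivative $\dot\beta$, along which none of the ranks of the $P_j\beta_A$ increases. For hierarchical $\mathcal A$, apply Lemma A2 in each eigenspace. For distinct eigenvalues, take $\beta(t)=\beta+t\dot\beta$.

By (2), the envelope of $\beta_A(t)$ has dimension at most $u_A$, and it can be enlarged to dimension $u_A$ by adding eigenvectors. Hence the curve
$$\big(e^{t\Theta(w)}\beta(t),\ e^{t\Theta(w)}\Sigma e^{-t\Theta(w)}\big)$$
lies in $\mathcal M$. Its derivative at zero is $(b,w)$.

We now use the local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5). It concerns locally asymptotically normal experiments indexed by a Euclidean space, and a parameter with linear derivative $\dot\psi$. For any sequence of estimators, the supremum over finite index sets of the limit inferior of the maximum risk is at least $E\,\ell\{\dot\psi(G)\}$, where $G$ is standard normal in that space. Our curves, evaluated at $t=n^{-1/2}$, form such experiments, with space $T^0$, norm (3) and $\dot\psi(b,w)=\operatorname{vec}(b)$. Here $\dot\psi(G)\sim N(0,V)$. $\square$

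*A counterexample for overlapping sets.* Take $r=2$, $p=3$, $\Sigma=I_2$ and $\Delta=I_3$. Let $\beta_1=\beta_3=(1,0)^T$, $\beta_2=0$ and $\mathcal A=\{\{1,2\},\{2,3\}\}$. The only control, up to scale, is $Z_{22}$.

At every point of $\mathcal M$, either the second column vanishes or the first and third columns are parallel. Every local direction $b$ therefore has $\zeta_1\zeta_2=0$, where $\zeta_1=b_{12}$ and $\zeta_2=(b_{21}-b_{23})/\sqrt2$. The corresponding orthonormal coordinates $\hat\zeta$ of $n^{1/2}(\hat\beta-\beta)$ have limit $N(\zeta,I_2)$.

Replace $\hat\zeta_k$ by $\hat\zeta_k-\delta\tanh\hat\zeta_k$. By the identity of Stein (1981), the mean squared error of the limit changes by at most
$$2\delta^2-2\delta\,E\operatorname{sech}^2\{N(0,1)\},$$
uniformly over these directions. This is negative for small $\delta>0$. The conclusion of Proposition 2(ii) thus fails for squared error truncated at a sufficiently high level.

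*Proof of Proposition 3.* The subspaces in (8) reduce $\Sigma$, so we can choose an orthonormal eigenbasis adapted to them. The controls are spanned by those whose $v$ belongs to this basis.

Consider null pairs $(v,a)$ and $(v',a')$ with different basis vectors. By (4), the covariance of their controls is a multiple of $(v'^T\beta a)(v^T\beta a')$. If both pairs belong to $A$, this is zero, because $\beta a\in\mathcal E_A$ and $v'\perp\mathcal E_A$. If one pair belongs to the full set, it is zero because that pair's eigenvector is orthogonal to $\operatorname{span}(\beta)$. The vectors $Z^Tv$, each taken with its own controls, are therefore independent across the basis. The regressions can be carried out one basis vector at a time.

For $v\in\mathcal E_A$ there are no controls. For $v\in\mathcal F$, only $A$ supplies controls. For $v\in\mathcal E^\perp$, every control for $A$ is also a control for the full set. This proves the independence and the three orderings. It also shows that $V_{\rm f}\le V_{\rm p}$ is equivalent to equality on $\mathcal F$, and that $V_{\rm p}\le V_{\rm f}$ is equivalent to equality on $\mathcal E^\perp$.

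For a basis vector $v\in\mathcal F\cap\operatorname{span}(P_j)$, a nonzero control exists exactly when $P_j\beta_A$ has a nonzero null space. Such a control is correlated with $v^TZa$, and so strictly reduces its variance. This gives (i).

For a basis vector $v\in\mathcal E^\perp\cap\operatorname{span}(P_j)$, put $z=Z^Tv$ and $m=(Z-\Theta\beta)^Tv$. By (4),
$$\operatorname{var}(m)=\lambda_jM_j>0,\qquad \operatorname{cov}(z,m)=\lambda_j\Delta^{-1}.$$
The full controls are spanned by the entries of $L_j^Tm$, and $E(z\mid L_j^Tm)=K_jm$. The controls for $A$ are those combinations of the full controls that involve only $m_A$. The two residual covariance matrices of $z_A$ agree if and only if the two regressions agree, which happens if and only if $(K_j)_{AB}=0$.

Finally, if $P_j\beta=0$, then
$$K_j=(M_j\Delta)^{-1}=(I+\beta^TG_j\beta\Delta)^{-1}.$$
An invertible matrix is block triangular exactly when its inverse is. The condition is thus
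$$0=(\beta^TG_j\beta\Delta)_{AB}=\beta_A^TG_j\beta_B^*\Delta_{BB},$$
which is (9). $\square$

*Proof of Proposition 4.* The space $T^0$ does not depend on $\Delta$, and $V$ is the covariance matrix of the first component of a standard normal vector in $T^0$. If (3), evaluated at $\Delta_0$, is positive definite on $T^0$, then $V$ converges.

The form at $\Delta_0$ vanishes at $(b,w)$ exactly when $w=0$ and $b\Delta_0=0$. By (A1), $(b,0)\in T^0$ exactly when $P_jb_k=0$ for all $j$ and all $k\notin\mathcal I_j$. A nonzero $b$ with these properties exists if and only if $\Delta_0$ has a nonzero null vector supported on some $\mathcal I_j$. As $\Delta_0\ge0$, this is equivalent to singularity of the corresponding principal submatrix. For such a $b$,
$$\operatorname{vec}(b)^TV\operatorname{vec}(b)\ge\frac{\{\operatorname{tr}(b^Tb)\}^2}{\|(b,0)\|^2}\to\infty .$$

For the last assertion, take $a\ne0$ with $\Delta_0a=0$, and a nonzero $v\in\mathcal E_A$. Then $(va^T,0)\in T_A$ and its norm tends to zero, so the same argument applies to $\hat\beta^A$. Taking $A=\{k\}$ with $a_k\ne0$, and using the functional $b\mapsto v^Tb_k$, gives the result for $\check\beta$. $\square$

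## REFERENCES

ANDERSON, T. W. (1963). Asymptotic theory for principal component analysis. *Ann. Math. Statist.* **34**, 122–148.

COOK, R. D. (2018). *An Introduction to Envelopes*. Hoboken, NJ: Wiley.

COOK, R. D., LI, B. & CHIAROMONTE, F. (2010). Envelope models for parsimonious and efficient multivariate linear regression. *Statist. Sinica* **20**, 927–1010.

COOK, R. D. & ZHANG, X. (2015). Simultaneous envelopes for multivariate linear regression. *Technometrics* **57**, 11–25.

GUO, W., BALAKRISHNAN, N. & QIN, S. (2023). A modified partial envelope tensor response regression. *Stat* **12**.

LÜTKEPOHL, H. & BURDA, M. M. (1997). Modified Wald tests under nonregular conditions. *J. Economet.* **78**, 315–332.

PARK, Y., SU, Z. & ZHU, H. (2017). Groupwise envelope models for imaging genetic analysis. *Biometrics* **73**, 1243–1253.

SHAPIRO, A. (1986). Asymptotic theory of overparameterized structural models. *J. Am. Statist. Assoc.* **81**, 142–149.

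STEIN, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

SU, Z. & COOK, R. D. (2011). Partial envelopes for efficient estimation in multivariate linear regression. *Biometrika* **98**, 133–146.

VAN DER VAART, A. W. & WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.
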